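# Minimax Rates of Regularized Least Square Regression with Unbounded Sampling under Maximal Correlation Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study regularized least squares with unbounded outputs when the maximal correlation coefficients of the sample are bounded by a sequence $\gamma_l$. For every $\gamma_l\to0$, however slow the decay, we prove upper and minimax lower bounds that match up to constants. For targets in the hypothesis space no decay is needed. The rate is that of $n$ independent observations, where $m$ is the sample size and $\log(m/n)$ has leading term $\frac2\pi\sum_{l\le m}l^{-1}\arcsin\gamma_l$. This improves both the hypothesis and the conclusion of a theorem of Chu and Sun on $\phi$-mixing samples.

## 1. Introduction and Main Results

This paper determines how much accuracy regularized least squares loses through dependence between samples. Let $X$ be a compact metric space and $\rho$ a distribution on $X\times\mathbb R$, with input marginal $\rho_X$ and regression function $f_\rho(x)=\mathbb E(y\mid x)$. We observe the first $m$ terms of a strictly stationary sequence $z_i=(x_i,y_i)$ with marginal $\rho$. For a Mercer kernel $K$ with reproducing kernel Hilbert space $\mathscr H_K$, the algorithm is

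$$f_{\mathbf z,\lambda}=\arg\min_{f\in\mathscr H_K}\Big\{\frac1m\sum_{i=1}^m(f(x_i)-y_i)^2+\lambda\|f\|_K^2\Big\}.\tag{1}$$

Write $K_x=K(\cdot,x)$, $\kappa^2=\sup_xK(x,x)$ and $L_Kf=\int f(x)K_x\,d\rho_X(x)$.

For independent samples, optimal rates for (1) are known [1, 2], also with heavy-tailed noise [3]. Sun and Wu [4] treated mixing samples, and Chu and Sun [5] allowed the outputs to be unbounded. Suppose that $\mathbb E|y|^p<\infty$ for some $p\ge2$, that $L_K^{-r}f_\rho\in L^2_{\rho_X}$, and that the $\phi$-mixing coefficients satisfy $\phi_l=O(l^{-t})$. Then [5, Theorem 3] gives, at any fixed confidence,

$$\|f_{\mathbf z,\lambda}-f_\rho\|_{\rho_X}=O\big(m^{-\vartheta\min\{t/2,1\}}(\log m)^{3/4}\big),\qquad \vartheta=\min\Big\{\frac{3r}{4(r+1)},\frac r{2r+1},\frac13\Big\},\tag{2}$$

and a bound in $\mathscr H_K$ with the same factor $\min\{t/2,1\}$.

Later work gives conditions under which the independent rate, or nearly that rate, survives. Sun and Lin [6] assume bounded outputs and fast enough $\alpha$-mixing, and Blanchard and Zadorozhnyi [7] assume fast enough $\tau$-mixing. Results for empirical risk minimization under $\beta$-mixing, or joint $\beta$- and $\rho$-mixing, appear in [8, 9]. Our aim is to find the exact rate, including the cases where the independent rate is unattainable. We use the following classical coefficient.

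**Definition 1** (maximal correlation). Let $\mathscr M_a^b=\sigma(z_a,\dots,z_b)$. A *profile* is a nonincreasing sequence $\gamma=(\gamma_l)_{l\ge1}$ in $[0,1]$. A random sequence *obeys* $\gamma$ if

$$|\operatorname{Cov}(U,U')|\le\gamma_l\sqrt{\operatorname{Var}U\operatorname{Var}U'}$$

for all $k,l\ge1$, $U\in L^2(\mathscr M_1^k)$ and $U'\in L^2(\mathscr M_{k+l}^\infty)$. It is *$\rho$-mixing* if it obeys a profile tending to zero.

A $\phi$-mixing sequence, in either direction of time, obeys $\gamma_l=\min\{1,2\phi_l^{1/2}\}$. The $\rho$-mixing class is much larger. For instance, it contains the stationary Gaussian autoregressions, whereas a $\phi$-mixing stationary Gaussian sequence must be finitely dependent [10].

**Definition 2** (effective sample size). The number $n=n_\gamma(m)\in[1,m]$ is defined by

$$\frac1n=\sup\operatorname{Var}\Big(\frac1m\sum_{i=1}^m\xi_i\Big),\tag{3}$$

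where the supremum is over real strictly stationary sequences of variance one that obey $\gamma$.

**Unbounded Hypothesis.** We have $\mathbb Ey^2<\infty$, and for some $0<s\le1$ and $Q>0$,

$$\mathbb E\Big[\big(1+(y-f_\rho(x))^2\big)\,\|(L_K+\lambda I)^{-1/2}K_x\|_K^2\Big]\le Q\lambda^{-s}\qquad(\lambda>0).\tag{4}$$

For $s=1$, (4) is automatic with $Q=\kappa^2(1+\mathbb Ey^2)$. This is the capacity independent setting of [5]. For $s<1$, (4) follows from bounded conditional variance and the usual condition $\operatorname{tr}L_K(L_K+\lambda I)^{-1}=O(\lambda^{-s})$.

Our main results are as follows.

**Theorem 3.** *Suppose that the unbounded hypothesis holds, the sample obeys $\gamma$, and $f_\rho=L_K^rg$ with $g\in L^2_{\rho_X}$ and $0<r\le3/2$. Assume either*

*(a) $\gamma_l\to0$ and $2r+s>1$, or*

*(b) $r\ge1/2$.*

*Let $n=n_\gamma(m)$ and $\lambda=n^{-1/(2r+s)}$. Then for $0<\eta<1$, with confidence $1-\eta$,*

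$$\|f_{\mathbf z,\lambda}-f_\rho\|_{\rho_X}\le C_\eta\,n^{-r/(2r+s)}\quad\text{if }r\le1,\tag{5}$$

$$\|f_{\mathbf z,\lambda}-f_\rho\|_K\le C_\eta\,n^{-(r-1/2)/(2r+s)}\quad\text{if }r>1/2.\tag{6}$$

*Here $C_\eta=C\eta^{-1}$ in case (a) and $C_\eta=C\eta^{-3/2}$ in case (b). The constant $C$ depends only on $r,s,\gamma$ and upper bounds for $\kappa,Q,\|g\|_{\rho_X}$.*

No algorithm can do better.

**Theorem 4.** *Let $r>0$, $0<s\le1$ and $2\le p<\infty$. There is $c=c(r,p)>0$ such that, for every profile $\gamma$ and every $m$, there are a finite set $X$ and a kernel with $\kappa\le1$ having the following property. For every estimator $\hat f$, some stationary sequence obeying $\gamma$ satisfies $\mathbb E|y|^p\le1$, $\|L_K^{-r}f_\rho\|_{\rho_X}\le1$, condition (4) with $Q=4$, and*

$$P\big(\|\hat f-f_\rho\|_{\rho_X}\ge c\,n^{-r/(2r+s)}\big)\ge1/7,\qquad n=n_\gamma(m).$$

*If $\hat f$ takes values in $\mathscr H_K$, then also $\|\hat f-f_\rho\|_K\ge c\,n^{-(r-1/2)/(2r+s)}$ with probability at least $1/7$.*

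The third theorem evaluates $n$. Put

$$\theta_l=\arcsin\gamma_l,\qquad \Lambda_m=\frac2\pi\sum_{l=1}^m\frac{\theta_l}{l}.$$

**Theorem 5.** *Suppose that $\gamma_\ell<1$ for some $\ell$. There are $c,C>0$, depending only on $\gamma$, such that*

$$c\,e^{\Lambda_m}\le\frac m{n_\gamma(m)}\le C\,e^{\Lambda_m+C\sqrt{\Lambda_m}}.\tag{7}$$

*If $\gamma$ is eventually constant, or if $\gamma_l=O((\log l)^{-t})$ for some $t>1/2$, then $n_\gamma(m)\asymp me^{-\Lambda_m}$.*

We list some consequences for $s=1$ and $r\le1$. In this case the condition $2r+s>1$ holds for all $r>0$.

(i) Under the assumptions of [5, Theorem 3], $\Lambda_m$ is bounded. Hence (2) improves to the optimal rate $m^{-r/(2r+1)}$ for every $t>0$. The factor $\min\{t/2,1\}$, the logarithm and the loss for $r<1/2$ all disappear. Likewise, (6) removes that factor and the logarithm from the bound in $\mathscr H_K$.

(ii) The independent rate is attainable over the class obeying $\gamma$ if and only if $\sum_l\gamma_l/l<\infty$.

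(iii) If $\gamma_l=a/\log l$ for large $l$, the minimax rate is attained by (1) and has the exact order

$$\big(m^{-1}(\log m)^{2a/\pi}\big)^{r/(2r+1)}.$$

(iv) If only one coefficient is known to be at most $\gamma_*<1$, and $r\ge1/2$, the minimax rate is attained by (1) and has the exact order

$$m^{-\frac r{2r+1}\cdot\frac2\pi\arccos\gamma_*}.$$

Variance bounds for $\rho$-mixing sums go back to Ibragimov [11], who introduced the summability condition in (ii). The doubling argument used in [12] and recently in [13] gives factors of the type $\exp(\sum_{2^j\le m}\gamma_{2^j})$. This corresponds to the constant $1/\log2\approx1.44$, while (7) shows that the sharp constant is $2/\pi\approx0.64$. For a constant profile, the variance exponent can be read from the theory of Helson and Szegő [14], which together with [15] guides Section 2. To our knowledge, the sharp constant for general profiles and the resulting minimax rates are new.

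Theorem 3 does not cover nondecaying profiles when $r<1/2$, and we do not claim that the remainder $\sqrt{\Lambda_m}$ in (7) is optimal. Optimality refers to the worst case over kernels, since the kernel in Theorem 4 depends on $m$. The $\alpha$-mixing theorem of [5] is not considered.

Sections 2 and 3 estimate scalar sums and the sample error, respectively. The theorems are proved in Section 4. Constants $c,C$ may change from line to line and never depend on $m$.

## 2. Sums Satisfying a Maximal Correlation Condition

We begin with an inequality in Hilbert space. A bound of this kind with a larger exponent is due to McCarthy and Schwartz [16]. Our proof is a matrix version of the Helson–Szegő argument. It uses Arveson's distance formula [17] and the logarithmic bound for triangular truncation (compare [18]).

For a matrix $S$, put $\operatorname{Re}S=(S+S^*)/2$ and $\operatorname{Im}S=(S-S^*)/2\mathrm i$. On the circle we write $\zeta=e^{\mathrm i\omega}$, and integrals are taken against $d\omega/2\pi$ unless another measure is shown.

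**Lemma 6.** *Let $0\le\theta<\pi/2$ and let $U_1,\dots,U_k$ be vectors in a real Hilbert space. Suppose that for every $j$,*

$$|\langle u,u'\rangle|\le\sin\theta\,\|u\|\|u'\|\quad\text{for }u\in\operatorname{span}(U_1,\dots,U_j),\ u'\in\operatorname{span}(U_{j+1},\dots,U_k).$$

*Then*

$$\Big\|\sum_jU_j\Big\|^2\le\frac{1+\sin\theta}{1-\sin\theta}\,(e^2k)^{2\theta/\pi}\sum_j\|U_j\|^2.$$

*Proof.* Discard zero vectors and let $\Gamma$ be the Gram matrix of the vectors $U_j/\|U_j\|$. It is positive definite with unit diagonal, and it suffices to bound $\|\Gamma\|$. The hypothesis persists under complexification.

Write $\Gamma=A^*A=B^*B$ with $A$ upper triangular and $B$ lower triangular, and put $H=(B^*)^{-1}\Gamma A^{-1}$. Let $v$ be supported in $\{1,\dots,j\}$ and $v'$ in $\{j+1,\dots,k\}$. Then $A^{-1}v$ and $B^{-1}v'$ are supported in the same respective sets, so

$$|\langle Hv,v'\rangle|=|\langle\Gamma A^{-1}v,B^{-1}v'\rangle|\le\sin\theta\,|v||v'|.$$

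Arveson's formula states that the operator norm distance from $H$ to the upper triangular matrices is the largest norm of the corners $(H_{ab})_{a>j,\,b\le j}$. Thus $\|H-H_0\|\le\sin\theta$ for some upper triangular $H_0$. The matrix $G=B^*H_0A$ is upper triangular, and for all $v\in\mathbb C^k$,

$$|\langle(\Gamma-G)v,v\rangle|=|\langle(H-H_0)Av,Bv\rangle|\le\sin\theta\,\langle\Gamma v,v\rangle.$$

Consequently, for $v\ne0$ the number $\langle Gv,v\rangle$ is nonzero with argument in $[-\theta,\theta]$. Also

$$|G_{jj}|\le1+\sin\theta,\qquad\|\Gamma\|\le\frac{\|G\|}{1-\sin\theta}.\tag{8}$$

Let $S=\log G$ be the principal logarithm, which is upper triangular, and let $Y=\operatorname{Im}S$. The matrix $G_+=e^{\mathrm i\theta}G$ has $\operatorname{Im}G_+\succeq0$ and no eigenvalue in $(-\infty,0]$. Hence $\operatorname{Im}(G_++u)^{-1}\preceq0$ for $u\ge0$. The formula

$$\mathrm i\theta I+S=\log G_+=\int_0^\infty\big((1+u)^{-1}I-(G_++u)^{-1}\big)\,du$$

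gives $Y\succeq-\theta I$. The same argument with $e^{-\mathrm i\theta}G$ gives $Y\preceq\theta I$.

Since $S$ is triangular,

$$\operatorname{Re}S=\operatorname{diag}(\log|G_{jj}|)+\widetilde Y,\qquad\widetilde Y_{ab}=\mathrm i\operatorname{sgn}(b-a)Y_{ab}.$$

Let

$$D(\omega)=2\sum_{j=1}^{k-1}\sin j\omega+\sin k\omega=(1-\cos k\omega)\cot(\omega/2).$$

Then $\widetilde Y_{ab}=\int D(\omega)e^{\mathrm i(b-a)\omega}Y_{ab}$, and each matrix $(e^{\mathrm i(b-a)\omega}Y_{ab})$ is unitarily equivalent to $Y$. As $D$ is odd and nonnegative on $(0,\pi)$,

$$\|\widetilde Y\|\le\theta\int|D|\le\frac{4\theta}\pi\sum_{j\le k,\ j\text{ odd}}\frac1j\le\frac{2\theta}\pi(2+\log k).$$

Finally, differentiating $|e^{uS}v|^2$ in $u$ shows that $\|G\|\le\exp\lambda_{\max}(\operatorname{Re}S)$. Together with (8), this proves the lemma. □

Let $V(b)$ be the least constant such that

$$\operatorname{Var}\Big(\sum_{i\in I}\xi_i\Big)\le V(b)\sum_{i\in I}\operatorname{Var}\xi_i\tag{9}$$

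for all intervals $I$ of length at most $b$ and all real square integrable sequences obeying $\gamma$, stationary or not. Then $V$ is nondecreasing, $V(b)\le b$, and $m/n_\gamma(m)\le V(m)$. By summing over an orthonormal basis, the variance bounds given by (3) and (9) extend to sequences with values in a separable Hilbert space.

**Proposition 7.** *If $\gamma_\ell<1$, then $\log V(m)\le\Lambda_m+C(1+\sqrt{\Lambda_m})$. In the two special cases of Theorem 5, $\log V(m)\le\Lambda_m+C$.*

*Proof.* Let $l\ge\ell$ and $L'\ge L$, and consider centered variables on an interval of length at most $L'$. Periodically keep $L$ consecutive indices and delete the next $l$. At most $3L'/L$ kept blocks meet the interval, and their sums satisfy the hypothesis of Lemma 6 with $\theta=\theta_l$. Since $\theta_l\le\theta_\ell<\pi/2$,

$$\mathbb E\Big(\sum_{i\text{ kept}}\xi_i\Big)^2\le e^{C\theta_l}(L'/L)^{2\theta_l/\pi}\,V(L)\sum_{i\text{ kept}}\mathbb E\xi_i^2.$$

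Each index is kept in exactly $L$ of the $L+l$ translates of the pattern. Thus the full sum is $1+l/L$ times the average of the kept sums. By convexity,

$$V(L')\le(1+l/L)\,e^{C\theta_l}(L'/L)^{2\theta_l/\pi}\,V(L).$$

We may assume $m>\ell$. Given integers $\ell=l_0<\dots<l_J=m$, apply this inequality with $l=l_i$, $L=2^il_i$ and $L'=2^{i+1}l_{i+1}$. It follows that

$$\log V(m)\le\log\ell+2+\frac2\pi\sum_{i<J}\theta_{l_i}\log\frac{l_{i+1}}{l_i}+C\sum_{i<J}\theta_{l_i}.\tag{10}$$

For $0<\delta\le1$, let $l_{i+1}$ be the first $l>l_i$ with $\theta_l\le\theta_{l_i}/(1+\delta)$ or $l=m$. The last sum in (10) is then at most $\pi/\delta$, and

$$\theta_{l_i}\log\frac{l_{i+1}}{l_i}\le(1+\delta)\sum_{l_i\le l<l_{i+1}}\frac{\theta_l}l.$$

Hence $\log V(m)\le(1+\delta)\Lambda_m+C/\delta$. Taking $\delta=(1+\Lambda_m)^{-1/2}$ proves the first claim.

If $\gamma$ is eventually constant, take $\ell$ in the constant range and $J=1$. If $\gamma_l=O((\log l)^{-t})$ with $t>1/2$, take $l_i=\min\{m,\ell2^{i^2}\}$. Then $\sum_{i<J}\theta_{l_i}\le C$, and

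$$\theta_{l_i}\log\frac{l_{i+1}}{l_i}\le\sum_{l_i\le l<l_{i+1}}\frac{\theta_l}l+(2i+1)(\theta_{l_i}-\theta_{l_{i+1}}).$$

By summation by parts, the last terms add up to at most $2\sum_{i<J}\theta_{l_i}$. □

The lower bounds use Gaussian sequences. Call a finite positive measure $\mu$ on the circle *admissible* if

$$\Big|\int\zeta^lP_1(\zeta)P_2(\zeta)\,d\mu\Big|\le\gamma_l\|P_1\|_{L^2(\mu)}\|P_2\|_{L^2(\mu)}\tag{11}$$

for all $l\ge1$ and all complex polynomials $P_1,P_2$. For the spectral measure of a stationary sequence, (11) is Definition 1 restricted to linear combinations of the terms. Admissibility is preserved by rotations and by reflection. By the Cauchy–Schwarz inequality, it is also preserved by mixtures.

Kolmogorov and Rozanov [19] proved that the maximal correlation between two jointly Gaussian families is the supremum of the correlations between their linear combinations. So a stationary Gaussian sequence with an admissible spectral measure obeys $\gamma$. By the Cauchy–Schwarz inequality, so does a vector of independent sequences of this kind.

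**Proposition 8.** *If $\gamma_\ell<1$, then $m/n_\gamma(m)\ge ce^{\Lambda_m}$.*

*Proof.* Replacing $\gamma_l$ by $\min\{\gamma_l,\gamma_\ell\}$ shrinks the class and changes $\Lambda_m$ by a bounded amount. We may therefore assume $\theta_1<\pi/2$, and also $m\ge2$. Let $J=\lfloor\log_2m\rfloor$, and define $\epsilon_1,\dots,\epsilon_J\ge0$ by

$$\sum_{j\ge i}\epsilon_j=\theta_{2^{i+1}}\qquad(1\le i\le J).$$

Put $\beta_j=2\epsilon_j/\pi$, so that $\sum_j\beta_j<1$. Write $(1-\zeta)^{-\beta_j}=\sum_{k\ge0}c_{jk}\zeta^k$, and set

$$G_j(\zeta)=\sum_{k<2^j}(1-k2^{-j})\,c_{jk}\zeta^k,\qquad w=\prod_{j=1}^J\operatorname{Re}G_j.$$

The polynomial $G_j$ is a Fejér mean of an integrable, nonvanishing function whose argument lies in $[-\epsilon_j,\epsilon_j]$. Hence $\operatorname{Re}G_j>0$ and $|\arg G_j|\le\epsilon_j$ on the circle. The function $w$ is even and positive. Since $G_j(0)=1$,

$$\int w\le\int\Big|\prod_jG_j\Big|\le\frac1{\cos\theta_1}\int\operatorname{Re}\prod_jG_j=\frac1{\cos\theta_1}.\tag{12}$$

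We next check that $w$ is an admissible density. Let $2^i\le l<2^{i+1}$, and put

$$w_1=\prod_{j<i}\operatorname{Re}G_j,\quad w_2=\prod_{j\ge i}\operatorname{Re}G_j,\quad G=\prod_{j\ge i}G_j,\quad\theta=\sum_{j\ge i}\epsilon_j\le\theta_l,$$

where $j$ always lies in $\{1,\dots,J\}$. Then $G/w_2=\prod_{j\ge i}(1+\mathrm it_j)$ with $|t_j|\le\tan\epsilon_j$.

Let $a=\cos\theta\prod_{j\ge i}\cos\epsilon_j$. The product above is affine in each $t_j$, so $aG/w_2$ is a convex combination of the points $\cos\theta\,\exp(\mathrm i\sum_{j\ge i}\pm\epsilon_j)$. Each of these points is within $\sin\theta$ of $1$. Therefore $|w_2-aG|\le w_2\sin\theta$.

The trigonometric polynomial $w_1$ has degree less than $2^i\le l$, so $\int\zeta^lP_1P_2w_1G=0$. It follows that

$$\Big|\int\zeta^lP_1P_2w\Big|=\Big|\int\zeta^lP_1P_2w_1(w_2-aG)\Big|\le\gamma_l\int|P_1P_2|\,w,$$

which gives (11).

It remains to estimate $w$ near $\omega=0$. The coefficients $c_{jk}$ are nonnegative, and the binomial identities give, for every integer $b\ge1$,

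$$\sum_{k<b}c_{jk}=\prod_{k=1}^{b-1}\Big(1+\frac{\beta_j}k\Big)\ge b^{\beta_j},\qquad\sum_{k<b}kc_{jk}=\frac{\beta_j(b-1)}{1+\beta_j}\sum_{k<b}c_{jk}.$$

For $|\omega|\le1/m$ we have $\cos k\omega\ge1-k2^{-j}$. By Jensen's inequality,

$$\operatorname{Re}G_j\ge\sum_{k<2^j}(1-k2^{-j})^2c_{jk}\ge2^{j\beta_j}(1+\beta_j)^{-2}.$$

Thus, for $|\omega|\le1/m$,

$$\log w\ge\frac{2\log2}\pi\sum_{i=1}^J\theta_{2^{i+1}}-2\ge\Lambda_m-C.$$

The function $F_m(\omega)=|m^{-1}\sum_{k=1}^me^{\mathrm ik\omega}|^2$ is bounded below by a positive absolute constant on this arc. The Gaussian sequence with spectral density $w/\int w$ has variance one and obeys $\gamma$. By (12), its sample mean has variance $\int F_mw/\int w\ge ce^{\Lambda_m}/m$. □

A large variance of the sample mean does not by itself exclude a better estimator. The next lemma turns it into a bound on information.

**Lemma 9.** *For every $\gamma$ and $m$, there is a centered stationary Gaussian sequence of variance one, obeying $\gamma$, whose $m\times m$ covariance matrix $\Gamma$ is invertible and satisfies*

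$$\mathbf 1^T\Gamma^{-1}\mathbf 1\le C_0\,n_\gamma(m).$$

*Here $C_0\ge1$ is an absolute constant.*

*Proof.* By (3), some admissible probability measure $\mu$ has $\int F_m\,d\mu\ge1/(2n)$. Divide the circle into $m$ equal arcs. Since $F_m(\omega)\le\min\{1,\pi^2/(m\omega)^2\}$ on $[-\pi,\pi]$, the suprema of $F_m$ on these arcs have a bounded sum. So one arc has mass at least $c/n$.

Rotate $\mu$ to center this arc at $\omega=0$, and average the result with its reflection. Then convolve with the Poisson kernel

$$\Pi(\omega)=\frac{1-a^2}{|1-ae^{\mathrm i\omega}|^2},\qquad a=1-\frac1m.$$

This gives an even admissible probability density $w$. For $|\omega'|\le\pi/m$ we have $\Pi(\omega-\omega')\ge(1+\pi)^{-2}\Pi(\omega)$, so $w\ge(c/n)\Pi$.

The Gaussian sequence with density $w$ therefore has $\Gamma\succeq(c/n)\Gamma_a$, where $\Gamma_a=(a^{|i-j|})$. The lemma follows because $\mathbf 1^T\Gamma_a^{-1}\mathbf 1=1+(m-1)\frac{1-a}{1+a}\le2$. □

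## 3. Samples Satisfying a Maximal Correlation Condition

In this section we work under the assumptions of Theorem 3, with $\lambda=n^{-1/(2r+s)}\le1$. Let $f_\lambda=(L_K+\lambda I)^{-1}L_Kf_\rho$. We use the standard approximation bounds (see [5, Proposition 11])

$$\|f_\lambda-f_\rho\|_{\rho_X}\le C\lambda^{\min\{r,1\}},\qquad\|f_\lambda-f_\rho\|_K\le C\lambda^{r-1/2},\tag{13}$$

the second of which holds for $1/2\le r\le3/2$. Define

$$L_{\mathbf x}=\frac1m\sum_{i=1}^mK_{x_i}\otimes K_{x_i},\qquad u_x=(L_K+\lambda I)^{-1/2}K_x,\qquad R=\frac{\kappa^2}\lambda,$$

$$W=(L_K+\lambda I)^{-1/2}(L_{\mathbf x}+\lambda I)(L_K+\lambda I)^{-1/2}.$$

With $\Sigma=\mathbb E\,u_x\otimes u_x$ and $\Delta_i=u_{x_i}\otimes u_{x_i}-\Sigma$, we have $W=I+\frac1m\sum_i\Delta_i$ and $\|W^{-1}\|\le1+R$. Moreover,

$$\|u_x\|_K^2\le R,\qquad\Sigma\preceq I,\qquad\operatorname{tr}\Sigma\le R.\tag{14}$$

For $r<1/2$, a Hilbert–Schmidt estimate of $W-I$ is too weak. We use higher moments, adapting to matrices the blocking and martingale approach to scalar $\rho$-mixing sums (see Shao [20]). For a random matrix $A$, write $\|A\|_q=(\mathbb E\operatorname{tr}|A|^q)^{1/q}$. The following inequality is due to Junge and Xu [21].

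**Lemma 10.** *Let $2\le q<\infty$, and let $d_j$ be Hermitian matrix martingale differences for a filtration $(\mathscr F_j)$. Then, with $C_q$ independent of the dimension,*

$$\Big\|\sum_jd_j\Big\|_q\le C_q\Big(\sum_j\|d_j\|_q^q\Big)^{1/q}+C_q\Big\|\sum_j\mathbb E(d_j^2\mid\mathscr F_{j-1})\Big\|_{q/2}^{1/2}.$$

**Lemma 11.** *In case (a), $\mathbb E\|W^{-1}\|^2\le C$. In case (b), $\mathbb E\|W^{-1}\|\le C$.*

*Proof.* *Case (a).* Put $\epsilon=1-1/(2r+s)\in(0,1)$ and $q=8/\epsilon$. Since $n\le m$, we have $R\le\kappa^2m^{1-\epsilon}$. Since $\Lambda_m=o(\log m)$, Proposition 7 gives $V(m)\le Cm^{\epsilon/4}$.

We first project $u_x$ onto a finite dimensional subspace. This preserves (14), and no constant below depends on the subspace.

On $\mathscr M_{i+b}^\infty$-measurable matrices, the map $A\mapsto\mathbb E(A\mid\mathscr M_1^i)-\mathbb EA$ has norm at most $\gamma_b$ for $\|\cdot\|_2$, and at most $2$ for $\|\cdot\|_{2q}$. These norms form a complex interpolation scale [22]. So for both $\|\cdot\|_{q/2}$ and $\|\cdot\|_q$, the map has norm at most some $\delta_b$, which depends only on $q$ and $\gamma_b$ and tends to zero as $b\to\infty$.

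Let $a(b)$ be the supremum of $\|\sum_{i\in I}\Delta_i\|_q$ over intervals $I$ of length at most $b$. Clearly $a(b)\le2bR$. For such a sum $B$, applying (9) to the vectors $\Delta_iv$ gives $\mathbb EB^2\preceq bV(b)R\,\Sigma$. By (14),

$$\|\mathbb EB^2\|_{q/2}\le bV(b)R^{1+2/q}.$$

Split an interval of length at most $kb$ into at most $k$ blocks of length $b$, the last possibly shorter. Treat the odd and even blocks separately. Let $B_j$ be the block sums of one parity, and let $\mathscr F_j$ be generated by the observations up to the end of the $j$th such block, with $\mathscr F_0$ trivial. Put $d_j=B_j-\mathbb E(B_j\mid\mathscr F_{j-1})$. Then

$$\|B_j-d_j\|_q\le\delta_ba(b),\qquad\|d_j\|_q\le2a(b).$$

Since $0\preceq\mathbb E(d_j^2\mid\mathscr F_{j-1})\preceq\mathbb E(B_j^2\mid\mathscr F_{j-1})$, we also have

$$\|\mathbb E(d_j^2\mid\mathscr F_{j-1})\|_{q/2}\le bV(b)R^{1+2/q}+\delta_ba(b)^2.$$

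Lemma 10 now gives

$$a(kb)\le C_q'\big(k^{1/q}+k\delta_b+\sqrt{k\delta_b}\big)a(b)+C_q'R^{1/q}\sqrt{kbV(b)R}.$$

Fix $k\ge2$ with $k^{1/q}\ge3C_q'$, and then $b_0$ with $k\delta_b\le1$ for all $b\ge b_0$. For these $b$, the coefficient of $a(b)$ is at most $k^{2/q}$, which is less than $k^{1/2}$. Iterating over the values $b=b_0k^j<m$ and summing a geometric series, we obtain

$$a(m)\le C\Big(m^{2/q}R+R^{1/q}\sqrt{mV(m)R}\Big)\le Cm^{1-\epsilon/4}.$$

Let the subspaces increase to $\mathscr H_K$. By monotone convergence, $\mathbb E\|W-I\|^q\le Cm^{-q\epsilon/4}=Cm^{-2}$. Therefore

$$\mathbb E\|W^{-1}\|^2\le4+(1+R)^2\,P(\|W-I\|>1/2)\le C.$$

*Case (b).* Here the usual second moment argument suffices (compare [6]). Put

$$\Xi=\lambda^{-1/2}\|(L_K+\lambda I)^{-1/2}(L_K-L_{\mathbf x})\|.$$

Using (3) in the Hilbert–Schmidt class and then (4),

$$\mathbb E\,\Xi^2\le\frac{\kappa^2\,\mathbb E\|u_x\|_K^2}{n\lambda}\le\kappa^2Q\lambda^{2r-1}\le C.$$

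For $f\in\mathscr H_K$, let $a^2=\langle(L_K+\lambda I)f,f\rangle_K$ and $\hat a^2=\langle(L_{\mathbf x}+\lambda I)f,f\rangle_K$. Then

$$a^2-\hat a^2\le a\,\Xi\sqrt\lambda\,\|f\|_K\le\Xi\,a\hat a.$$

Hence $a\le(1+\Xi)\hat a$, that is, $\|W^{-1}\|\le(1+\Xi)^2$. □

**Proposition 12.** *With confidence $1-\eta$,*

$$\|f_{\mathbf z,\lambda}-f_\lambda\|_{\rho_X}+\sqrt\lambda\,\|f_{\mathbf z,\lambda}-f_\lambda\|_K\le C_\eta\lambda^r.$$

*Proof.* Let $\xi(z)=(y-f_\lambda(x))u_x$ and $\bar\xi=\frac1m\sum_i\xi(z_i)-\mathbb E\xi$. The normal equation for (1) and the identity $\mathbb E(y-f_\lambda(x))K_x=\lambda f_\lambda$ give

$$(L_K+\lambda I)^{1/2}(f_{\mathbf z,\lambda}-f_\lambda)=W^{-1}\bar\xi.$$

Also $\|(L_K+\lambda I)^{1/2}f\|_K^2=\|f\|_{\rho_X}^2+\lambda\|f\|_K^2$ for $f\in\mathscr H_K$. It therefore suffices to bound $\|W^{-1}\|\,\|\bar\xi\|_K$.

Conditioning on $x$ and using (4), (13) and (14), we get

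$$\mathbb E\|\xi\|_K^2\le Q\lambda^{-s}+R\|f_\lambda-f_\rho\|_{\rho_X}^2\le C\lambda^{-s},$$

because $2\min\{r,1\}+s>1$ in both cases. By (3),

$$\mathbb E\|\bar\xi\|_K^2\le C\lambda^{-s}/n=C\lambda^{2r}.$$

In case (a), Lemma 11 and the Cauchy–Schwarz inequality give $\mathbb E(\|W^{-1}\|\|\bar\xi\|_K)\le C\lambda^r$, and Markov's inequality applies. In case (b), apply Markov's inequality separately to $\|W^{-1}\|$ and $\|\bar\xi\|_K^2$, each at level $\eta/2$. □

## 4. Error Bounds and Learning Rates

*Proof of Theorem 3.* Add the approximation error (13) to the sample error in Proposition 12. The total is at most $C_\eta\lambda^r$ in $L^2_{\rho_X}$ when $r\le1$, and at most $C_\eta\lambda^{r-1/2}$ in $\mathscr H_K$ when $1/2<r\le3/2$. Substituting $\lambda=n^{-1/(2r+s)}$ gives (5) and (6). □

*Proof of Theorem 4.* We encode the unknown function in the means of many independent copies of the sequence in Lemma 9. Put

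$$\lambda=n^{-1/(2r+s)},\qquad N=\lfloor\lambda^{-s}\rfloor,\qquad X=\{-1,1\}^N,\qquad K(x,x')=\lambda\langle x,x'\rangle.$$

Then $\kappa^2=\lambda N\le1$ and $\lambda^{-s}/2\le N\le n$. Let $h=(4C_0n)^{-1/2}$, and let $\delta$ be the standard Gaussian measure of $[-h,h]$. Since $h/2\le\delta\le h$,

$$N\delta^2\le\tfrac14,\qquad c\lambda^{2r}\le N\delta^2\le\lambda^{2r}.\tag{15}$$

*Step 1: the sampling processes.* Let $(g_{ij})_{i\ge1}$, for $1\le j\le N$, be independent copies of the sequence in Lemma 9. Independently of these, let $\tau_i$ be independent variables with density $\chi(\tau)\propto\exp(-1/(1-\tau^2))$ on $(-1,1)$. Given all these variables, let $\varepsilon_{ij}$ be independent signs with means $\tanh(\delta\tau_i)/\delta$.

For $\sigma\in\{-1,1\}^N$ and a constant $A>0$ to be chosen, define

$$x_{ij}=\varepsilon_{ij}\operatorname{sgn}(g_{ij}+h\sigma_j),\qquad y_i=A\Big(N\delta\tanh(\delta\tau_i)-\frac{\chi'(\tau_i)}{\chi(\tau_i)}\Big).$$

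The auxiliary variables at time $i$ can be generated from a fresh standard Gaussian vector. Thus $z_i$ is a fixed function of the $i$th term of a vector of independent stationary Gaussian sequences, each obeying $\gamma$. So $(z_i)$ is stationary and obeys $\gamma$.

*Step 2: the regression function.* Given $\tau_i=\tau$, the coordinates of $x_i$ are independent with means $\sigma_j\tanh(\delta\tau)$. Their joint probability function is

$$P_\tau(x)=\frac{e^{\delta\tau\langle\sigma,x\rangle}}{(2\cosh\delta\tau)^N}.$$

We integrate by parts, as in the theory of conjugate priors [23]:

$$0=\int_{-1}^1\partial_\tau\big(P_\tau(x)\chi(\tau)\big)\,d\tau=\int_{-1}^1\Big(\delta\langle\sigma,x\rangle-N\delta\tanh(\delta\tau)+\frac{\chi'}\chi(\tau)\Big)P_\tau(x)\chi(\tau)\,d\tau.$$

This says exactly that

$$f_\rho(x)=A\delta\langle\sigma,x\rangle.$$

*Step 3: the hypotheses.* By (15), $|y|\le A(1+2(1-\tau^2)^{-2})$. All moments of this bound are finite under $\chi$, so $\mathbb E|y|^p\le1$ once $A$ is small enough in terms of $p$.

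With $v=\mathbb E\tanh^2(\delta\tau)\le\delta^2$, the matrix $\mathbb Exx^T=(1-v)I+v\sigma\sigma^T$ lies between $I/2$ and $2I$. Hence, on the space $\mathscr H_K$ of linear functions, the eigenvalues of $L_K$ lie in $[\lambda/2,2\lambda]$. By (15),

$$\|L_K^{-r}f_\rho\|_{\rho_X}\le(\lambda/2)^{-r}A\delta\sqrt{2N}\le2^{r+1/2}A\le1$$

for a suitable $A=A(r,p)$. For every $u>0$,

$$\|(L_K+uI)^{-1/2}K_x\|_K^2\le\frac{\lambda N}{\lambda/2+u}\le2N(\lambda/u)^s\le2u^{-s}.$$

Since $\mathbb E(y-f_\rho(x))^2\le1$, condition (4) holds with $Q=4$.

*Step 4: testing.* We use Assouad's argument [24]. The sample is obtained from the array $(g_{ij}+h\sigma_j)_{i\le m,\,j\le N}$ by a randomization that does not depend on $\sigma$. If $\sigma$ and $\sigma'$ differ in one coordinate, the Kullback–Leibler divergence between the two sample laws is therefore at most

$$2h^2\,\mathbf 1^T\Gamma^{-1}\mathbf 1\le\tfrac12.$$

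By Pinsker's inequality, their total variation distance is at most $1/2$.

Given $\hat f$, put $\hat a_j=2^{-N}\sum_{x\in X}\hat f(x)x_j$, where $x_j$ here denotes the $j$th coordinate of $x$. Let $\hat\sigma_j$ be the sign of $\hat a_j$, with zero counted as positive, and let $D=\#\{j:\hat\sigma_j\ne\sigma_j\}$. For uniformly distributed $\sigma$, each coordinate is wrong with probability at least $1/4$. So $\mathbb ED\ge N/4$ for some $\sigma$. Since $D\le N$, this $\sigma$ satisfies $P(D\ge N/8)\ge1/7$.

The density $\chi$ is even, so for every $x\in X$,

$$2^N\rho_X(\{x\})\ge(\cosh\delta)^{-N}\ge e^{-N\delta^2/2}\ge\tfrac12.$$

On the event $D\ge N/8$, Bessel's inequality for the uniform measure and (15) give

$$\|\hat f-f_\rho\|_{\rho_X}^2\ge\frac12\sum_{j=1}^N(\hat a_j-A\delta\sigma_j)^2\ge\frac{A^2N\delta^2}{16}\ge c\lambda^{2r}.$$

This is the first assertion. The second follows because $\|f\|_{\rho_X}^2\le2\lambda\|f\|_K^2$ for $f\in\mathscr H_K$. □

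*Proof of Theorem 5.* The lower bound in (7) is Proposition 8. The upper bound, and its sharper form in the two special cases, follow from Proposition 7 and the inequality $m/n_\gamma(m)\le V(m)$. □
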